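# Turning Best-of-N down: evaluating smaller budgets from winners-only logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-$N$ (BoN) policies can be evaluated from logs of the reference model by ranking each logged response within a pool of $M$ fresh generations. Once Best-of-$K$ is deployed, however, only its winners receive rewards. We ask whether such logs can still evaluate a smaller budget $N<K$, and we determine the minimax error. For fixed $N$ and $K$, we give the rate for every number of logs $n$ and every pool size $M$. No fixed pool is enough for consistency, and the optimal rate requires a pool that grows polynomially in $n$. When $N$, $K$ and $M$ grow proportionally and $\log n=o(K)$, the error is $n^{-\min\{1/2,\gamma\}+o(1)}$, where $\gamma=\operatorname{artanh}(N/G)/\operatorname{artanh}(K/G)$ and $G=\sqrt{K(K+M)}$. The transition to the root-$n$ rate occurs at $M(2N-K)=(K-N)^2$. In both regimes, an optimal estimator evaluates budgets $k\ge K$ and extrapolates backward. Our lower bounds allow access to all prompts, scores and discarded candidates. Finally, we show that sequential sampling removes the cost of a finite pool: for fixed $K$, at most two generations per prompt on average attain the same rate as complete knowledge of the reference model.

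## 1 Introduction

*Best-of-$N$* sampling draws $N$ responses from a reference model and serves the one that a score function ranks first (Nakano et al., 2021). Schweisthal et al. (2026) showed how to estimate its value from logged rewards when the reference model can only be sampled. Their BoN-DR estimator ranks each logged response within a pool of $M\ge N-1$ fresh generations. It is unbiased and supports budget selection with a no-harm guarantee.

Their logs come from the reference model, which is true only until the selected budget is deployed. Once Best-of-$K$ is in production, every logged reward belongs to the winner of $K$ candidates. The operator's next questions concern *smaller* budgets. Would half the compute do as well? Does the deployed policy still improve on the reference model? Answering these from production logs raises two challenges.

***Challenge ①: The density ratio is no longer a polynomial.*** Let $U\in(0,1)$ be the score quantile of the logged response. The ratio of Best-of-$N$ to Best-of-$K$ is $(N/K)U^{N-K}$. A rank within a pool of size $M$ gives unbiased estimates only of polynomials in $U$ of degree at most $M$. ⇒ *For $N<K$, we need to trade bias against variance, and to know what a pool of a given size can achieve.*

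***Challenge ②: Winners rarely score low.*** A smaller budget often serves responses that the deployed policy almost never serves. ⇒ *We need to separate the error that more generations can remove from the error that they cannot.*

We address the challenges in two steps.

① **Fixed pools** (→ Section 4). The pool gives unbiased estimates for the budgets $K,\dots,K+M$. We combine some of them by rational extrapolation and prove that the result is minimax rate-optimal. For large budgets, the estimator uses budgets near the geometric mean of $K$ and $K+M$, although these are not the closest ones to the target.

② **Sequential pools** (→ Section 5). We construct unbiased weights by sampling until a fresh response scores below the logged one. They attain the rate available to an evaluator who knows the reference model. That rate is root-$n$ only for $N>K/2$.

Our **contributions** are as follows. **(1)** We give the minimax rate for fixed $N<K$ and all $n$ and $M$ (Theorem 4.3). **(2)** We find the exact error exponent and pool threshold for large budgets (Theorem 4.5). **(3)** We prove a polynomial gap in generation cost between fixed and sequential pools (Corollary 4.4 and Theorem 5.1).

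## 2 Related work

**Evaluating BoN.** The closest work is Schweisthal et al. (2026), which treats logs with $K=1$. Liu et al. (2026) choose which response in a ranked pool to label. They study mixtures of Best-of-$k$ labeling rules and note that unbiased evaluation of the whole curve needs positive weight on $k=1$. Deployment puts all weight on $k=K$, which is the case we solve. Sarkar and Baichoo (2026) study the cost of certifying scaling curves when the auditor collects the labels. Extrapolation of pass@$N$ to *larger* budgets is studied in arXiv:2612.08876, and Pukdee et al. (2026) study reward learning from BoN preference data. To our knowledge, evaluation of smaller budgets from winners-only logs has not been studied. The quantile representation of BoN that we use is standard (Beirami et al., 2025; Khalaf et al., 2025).

**Weak overlap.** Slow rates and weight clipping under heavy-tailed density ratios are well understood (Khan and Tamer, 2010; Ma et al., 2022). Our benchmark for a known reference model is a routine instance of that theory. The new questions arise when the ratio must be recovered from samples.

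**Extrapolation.** A root-$n$ range followed by slower rates also appears in species estimation and population recovery (Orlitsky et al., 2016; Polyanskiy et al., 2017). The use of complex analysis for such lower bounds comes from that literature, especially Polyanskiy and Wu (2019). Grabovsky and Hovsepyan (2020) derive power laws for continuing a Hardy-space function from a circle into a half-plane. We show that winners-only logs lead to this geometry, identify the circle, and obtain sharp rates for bounded rewards. Our coefficients are those of the classical Müntz projection (Borwein et al., 1994). We credit other tools where they are used.

## 3 Problem Setup

An *instance* consists of a law for the prompt $X$, a reference policy $\pi_b(\cdot\mid x)$, a known score $s(x,a)$, and a law for the reward $Y\in[0,1]$ given the prompt and response. We assume that scores have no ties. For discrete responses, this can be arranged by storing an independent uniform tie-breaking key with each response.

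**Quantiles and values.** The *quantile* $U$ of a response is the probability that a fresh draw for the same prompt scores lower. Under $\pi_b$, it is uniform. Best-of-$k$ has density $kU^{k-1}$ relative to $\pi_b$. With $m(u)=\mathbb E[Y\mid U=u]$, its value is therefore
$$V_k=v_k(m),\qquad v_k(f):=\int_0^1 ku^{k-1}f(u)\,du .$$

**Winners-only logs.** For each of $n$ i.i.d. prompts, the system draws $K$ candidates and records the reward of the winner. The evaluator then draws an unlabeled pool of $M\ge1$ responses from $\pi_b$ for that prompt. Write $T=K+M$. From now on, $U$ is the unobserved quantile of the winner, and $J$ is the number of pool responses that outscore it. Thus
$$U\sim\mathrm{Beta}(K,1),\qquad J\mid U,Y\sim\mathrm{Bin}(M,1-U),\qquad \mathbb E[Y\mid U]=m(U).$$

**Minimax risk.** For integers $1\le N<K$ and $n\ge2$, define
$$\mathcal R_{n,M}=\inf_{\hat V}\ \sup_{\text{instances}}\ \big(\mathbb E(\hat V-V_N)^2\big)^{1/2}.$$
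The estimator may use the prompts, the rewards, and all $T$ responses and scores per prompt, including those of the $K-1$ losers.

**Benchmark.** Put $\rho=N/K$ and
$$\varepsilon_n=n^{-\rho}+\sqrt{\Sigma_n/n},\qquad \Sigma_n=\rho^2\int_0^{\log n}e^{(1-2\rho)y}\,dy .$$
Theorem 5.1 shows that $\varepsilon_n$ is the minimax rate when $\pi_b$ is known. For fixed $N$ and $K$, it has order $n^{-N/K}$ if $N<K/2$, order $\sqrt{\log n/n}$ if $N=K/2$, and order $n^{-1/2}$ if $N>K/2$.

We write $y^{\underline r}$ and $y^{\overline r}$ for falling and rising factorials.

## 4 Off-Policy Evaluation with a Fixed Pool

### 4.1 Reduction to ranks

The losers are $K-1$ additional generations that have already been paid for, and the scores carry more detail than the count $J$. The following lower bound holds for estimators that use all of this information, yet it depends only on $J$. Define
$$I_M(f)=\mathbb E\big[\mathbb E[f(U)\mid J]^2\big],\qquad I_\infty(f)=\mathbb E f(U)^2 .$$

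**Proposition 4.1 (Lower bound through ranks).** *There is a universal $c>0$ such that, for every bounded measurable $f\ne0$,*
$$\mathcal R_{n,M}\ \ge\ \frac{c\,|v_N(f)|}{\|f\|_\infty+\sqrt{nI_M(f)}} .$$
*With $I_\infty$ in place of $I_M$, the bound also holds for estimators that know $\pi_b$.*

All proofs are in Appendix A. Our matching upper bounds use only $(J,Y)$, so storing the losers does not improve any of the rates below.

### 4.2 Backward extrapolation estimator

For an integer $k\in[K,T]$, the quantity
$$\frac{(T-k)^{\underline J}}{M^{\underline J}}=\binom{M-J}{k-K}\Big/\binom{M}{k-K}$$
is the fraction of $(k-K)$-subsets of the pool that lie below the winner. Its mean given $U$ is $U^{k-K}$, so it yields an unbiased estimate of $V_k$. For $K=1$, this is the pooled weight of Schweisthal et al. (2026), up to the factor $k$.

Choose a set of *nodes* $\mathcal K\subseteq\{K,\dots,T\}$ and define
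$$b_k(z)=\frac{z-k}{z+k},\qquad B(z)=\prod_{k\in\mathcal K}b_k(z),\qquad a_k=\frac{N\,B(N)}{(N-k)B'(k)} .$$

> **Backward extrapolation estimator.**
> $$\hat V=\frac1n\sum_{i=1}^n W(J_i)\,Y_i,\qquad W(r)=\frac1K\sum_{k\in\mathcal K}a_k\frac{(T-k)^{\underline r}}{M^{\underline r}} .$$

**Proposition 4.2 (Bias).** *There is a constant $C_N$, depending only on $N$, such that on every instance*
$$|\mathbb E\hat V-V_N|\le|B(N)|\,\min\Big\{C_N,\ \sqrt{\pi(1+2\rho|\mathcal K|)}\Big\},\qquad \operatorname{Var}\hat V\le\frac{\mathbb E\,W(J)^2}{n}.$$

Each node multiplies $|B(N)|$ by $(k-N)/(k+N)$. Nodes close to $K$ thus reduce the bias most, but the choice of nodes must also control the variance.

### 4.3 Theoretical guarantees

We first keep the budgets fixed and let $n$ and $M$ vary freely.

**Theorem 4.3 (Fixed budgets).** *Fix $1\le N<K$. For all $n\ge2$ and $M\ge1$,*
$$\mathcal R_{n,M}\ \asymp\ \varepsilon_n+\Big(M\,\min\big\{M,\ \log(e+n/M^K)\big\}\Big)^{-N},$$
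*with constants depending only on $K$. Backward extrapolation with consecutive nodes starting at $K$ attains this rate.*

For fixed $M$, the risk stays of order $M^{-2N}$ however many logs are collected. The two directions are thus very different. One auxiliary sample suffices to evaluate budget $K+1$ at the root-$n$ rate, while no fixed pool evaluates budget $K-1$ consistently over all instances.

**Corollary 4.4 (Required pool size).** *For fixed $N<K$ and $n\to\infty$, we have $\mathcal R_{n,M}=O(\varepsilon_n)$ if and only if*
$$M\gtrsim\begin{cases}n^{1/K},&N<K/2,\\ (n/\log n)^{1/K}/\log\log n,&N=K/2,\\ n^{1/(2N)}/\log n,&N>K/2.\end{cases}$$

For a budget such as $K=256$, the quantity $n^{1/K}$ is close to one, and the dependence of the constants on $K$ becomes the main issue. The next theorem addresses this regime. Define
$$G=\sqrt{K(K+M)},\qquad \gamma=\frac{\operatorname{artanh}(N/G)}{\operatorname{artanh}(K/G)} .$$

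**Theorem 4.5 (Large budgets).** *Fix $\rho\in(0,1)$ and $\lambda>0$. There are $c,C>0$, depending only on $(\rho,\lambda)$, with the following property. Suppose that $N=\rho K$ and $M=\lambda K$ are integers and that $2\le n\le e^{cK}$. Put $\Xi=\exp\{1+(\log n)^2/K\}$. Then*
$$\Xi^{-C}\psi_n\le\mathcal R_{n,M}\le\Xi^{C}\psi_n,\qquad 
\psi_n=\begin{cases}n^{-1/2},&\gamma>1/2,\\ \sqrt{\log n/n},&\gamma=1/2,\\ n^{-\gamma}(\log n)^{1/2-\gamma},&\gamma<1/2.\end{cases}$$
*Backward extrapolation with $O(\log n)$ consecutive nodes starting at $\lceil G\rceil$ attains the upper bound. Moreover,*
$$\gamma>\tfrac12\quad\Longleftrightarrow\quad M(2N-K)>(K-N)^2 .$$

The theorem gives the risk up to constants when $\log n=O(\sqrt K)$, and the exact exponent when $\log n=o(K)$. Some restriction $\log n=O(K)$ is necessary, because $\mathcal R_{n,M}\ge c\,4^{-T}$ for every $n$ (Appendix A.3).

To see where $\gamma$ comes from, treat the budget as a complex variable $z$. The value $V_z$ is analytic in the right half-plane. The logs effectively determine it to root-$n$ accuracy on the disc with center $T$ and radius $\sqrt{MT}$. The map $z\mapsto(z-G)/(z+G)$ makes the disc and the half-plane concentric, which explains both the nodes and the exponent. Table 1 gives some values.

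| $N/K$ | $M=K/4$ | $M=K$ | $M=3K$ | $\pi_b$ known |
|---|---|---|---|---|
| $3/4$ | 0.500 | 0.500 | 0.500 | 0.500 |
| $1/2$ | 0.333 | 0.419 | 0.465 | 0.500 |
| $1/4$ | 0.158 | 0.203 | 0.229 | 0.250 |

**Table 1: The minimax exponent $\min\{1/2,\gamma\}$.** Cutting the budget by a quarter has the root-$n$ exponent once $M>K/8$. For halving it, no pool proportional to $K$ reaches this exponent.

## 5 Sequential Pools and the No-Harm Guarantee

### 5.1 Sequential pools

Large pools are needed mainly for the rare prompts whose winner scores low. A sequential rule can find them. Define a *run* as drawing fresh responses until one scores below the logged winner. Its *record count* is the number of draws before the last that score below all earlier draws of the run. The first draw counts unless it ends the run. We consider two schemes.

> **One run.** If the run has length $\ell$, set $\hat w=\rho\binom{\ell+K-N-1}{K-N}$.
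>
> **Two stages.** Perform $K$ runs, with total record count $R_1$. Then perform $k=2K(1+R_1)$ further runs, with total record count $R_2$. Set $\hat w=\rho\,\{1+(K-N)/k\}^{R_2}$.
>
> In both cases, $\hat V=\frac1n\sum_i\min\{\hat w_i,\sqrt{n\Sigma_n}\}\,Y_i$.

The first scheme is inverse binomial sampling (Haldane, 1945). The second turns a log-probability into a Poisson count, as in Huber and Schott (2014). In both, the sampling does not depend on $N$, so the same generations serve all smaller budgets.

**Theorem 5.1 (Sequential pools attain the benchmark).** *For all $n\ge2$ and $1\le N<K$, the following hold.*

**(a)** *Every estimator, even one that knows $\pi_b$, has worst-case root mean squared error at least $c\,\varepsilon_n$, where $c>0$ is universal.*

**(b)** *One run uses $K/(K-1)\le2$ generations per prompt in expectation and has error at most $C_K\varepsilon_n$, where $C_K$ depends only on $K$.*

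**(c)** *Two stages use at most $14K$ generations per prompt in expectation and have error at most $3\varepsilon_n$.*

For fixed $K$, two generations per prompt on average therefore achieve a rate for which a fixed pool needs polynomially many in $n$.

### 5.2 Certifying no harm after deployment

Part (a) cannot be overcome by generating more. For $N=1$, the same obstruction applies to individual instances.

**Proposition 5.2.** *Suppose that a procedure, which may know $\pi_b$, certifies $V_K\ge V_1$ with probability at most $\alpha$ whenever this is false. Consider an instance with gain $\Delta=V_K-V_1\in(0,\delta/4)$ and $m(u)\le1-\delta$ for $u\le2\Delta/\delta$. On this instance, the procedure certifies with probability at most $\alpha+n(2\Delta/\delta)^K$.*

For $K=16$, $\Delta=0.05$, $\delta=0.4$ and $\alpha=0.05$, certifying with probability one half takes more than $10^9$ logs. Renewing a no-harm guarantee in such cases requires some labels collected at smaller budgets, or assumptions on the shape of $m$.

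**Conclusion.** Winners-only logs support root-$n$ evaluation above half the deployed budget, provided that the pool is large enough or sequential. We determined how large it must be and what is lost otherwise. As **limitations**, our results are theoretical and our rates are worst-case, so they do not exploit structure shared across prompts. We also do not determine the exact exponent in the crossover regime $\log n\asymp K$.

## References

- A. Beirami et al. (2025). Theoretical guarantees on the best-of-n alignment policy. *ICML*.
- P. Borwein, T. Erdélyi, J. Zhang (1994). Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. AMS*.
- P. Diaconis, K. Khare, L. Saloff-Coste (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*.
- Y. Grabovsky, N. Hovsepyan (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems*.
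- N. Gravin, E. Sun, Z. G. Tang (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *FOCS*.
- J. B. S. Haldane (1945). On a method of estimating frequencies. *Biometrika*.
- M. Huber, S. Schott (2014). Random construction of interpolating sets for high-dimensional integration. *J. Applied Probability*.
- H. Khalaf et al. (2025). Inference-time reward hacking in large language models. *NeurIPS*.
- S. Khan, E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*.
- K. Liu et al. (2026). Which response should we label? Evaluating Best-of-N across generation budgets. arXiv:2612.50684.
- C. Ma, B. Zhu, J. Jiao, M. J. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Information Theory*.
- S. Moran, M. Snir, U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM*.
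- R. Nakano et al. (2021). WebGPT: browser-assisted question-answering with human feedback. arXiv:2112.09332.
- A. Orlitsky, A. T. Suresh, Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Y. Polyanskiy, A. T. Suresh, Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- Y. Polyanskiy, Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- R. Pukdee, M.-F. Balcan, P. Ravikumar (2026). Reward learning from Best-of-N preference data: targets, tradeoffs, and design principles. arXiv:2605.30619.
- S. Sarkar, S. Baichoo (2026). Cheap to draw, expensive to trust: certifying test-time scaling curves. arXiv:2609.40190.
- J. Schweisthal, Y. Wang, A. Deviyani, S. Feuerriegel, D. Frauen (2026). Efficient Best-of-N policy evaluation for inference-time alignment. arXiv:2610.09250.
- *Statistical limits and adaptive estimation of pass@N* (2026). arXiv:2612.08876.
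- E. M. Stein (1993). *Harmonic Analysis*. Princeton University Press.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.

## A Proofs

The winner is the $(J+1)$-th best of $T$ i.i.d. draws, and the ordering of these draws is independent of their order statistics. Hence, for $0\le r\le M$,
$$\mathbb P(J=r)=\frac{K\,M^{\underline r}}{T^{\underline{r+1}}},\qquad \mathbb P(J\ge r)\le(M/T)^r,\qquad U\mid J=r\sim\mathrm{Beta}(T-r,r+1).\tag{1}$$
We also use the partial fraction expansion
$$Q(z):=\frac{N}{z-N}\Big(1-\frac{B(N)}{B(z)}\Big)=\sum_{k\in\mathcal K}\frac{a_k}{z-k}.\tag{2}$$
It holds because $Q$ vanishes at infinity, is regular at $N$, and has residue $a_k$ at each node. Finally, direct calculation gives
$$1-\frac{b_k(N)}{b_k(z)}=\frac{2k(z-N)}{(N+k)(z-k)}.\tag{3}$$

### A.1 Proof of Proposition 4.1

We first make score values uninformative. The following lemma is known (Gravin et al., 2023). We include a short proof using the Ramsey argument of Moran et al. (1985).

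**Lemma A.1.** *For $D\ge T$ and $\eta>0$, there is a random strictly increasing map $h:[D]\to\mathbb N$ such that the laws of the sets $h(I)$, over all $T$-subsets $I\subseteq[D]$, are pairwise within total variation $\eta$.*

*Proof.* Consider maps into $[E]$ for a large integer $E$. For a family $\phi=(\phi_{I,I'})$ of functions from $T$-subsets of $[E]$ to $[0,1]$, put
$$g(h,\phi)=\sum_{I,I'}\big\{\phi_{I,I'}(h(I))-\phi_{I,I'}(h(I'))\big\}.$$
For random $h$, the quantity $\max_\phi\mathbb E g(h,\phi)$ is the sum of the pairwise distances. By the minimax theorem, it suffices to find for each $\phi$ one $h$ with $g(h,\phi)\le\eta$.

Color each $T$-subset of $[E]$ by its vector of $\phi$-values, rounded down to multiples of $\eta/\binom DT^2$. The number of colors does not depend on $E$. For $E$ large enough, Ramsey's theorem gives a $D$-set whose $T$-subsets all have the same color. Let $h$ enumerate this set. ∎

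*Proof of Proposition 4.1.* After rescaling $f$, assume that $\|f\|_\infty\le1$ and $I_M(f)\le1/n$. Let $f_D$ be the average of $f$ over each of $D$ equal cells of $[0,1]$. As $D\to\infty$, we have $v_N(f_D)\to v_N(f)$ and $I_M(f_D)\to I_M(f)$.

Let prompts be uniform on a set of size $P$, and give each prompt $x$ an independent map $h_x$ from Lemma A.1. A response is $h_x(Z)+\xi$, where $Z$ is uniform on $[D]$ and $\xi$ is uniform on $(0,1)$. Its score is the response itself, so its quantile is $(Z-1+\xi)/D$. Rewards are Bernoulli, with mean $m_0=1/2$ under one hypothesis and $m_1=(1+f_D)/2$ under the other. For every realization of the maps, the two values of $V_N$ are $1/2$ and $(1+v_N(f_D))/2$.

The logged prompts are distinct except with probability at most $n^2/P$, so we may give each observation its own map. For one observation, let $\sigma$ be the ordering of its $T$ cells, with ties broken by independent randomness. The cells are distinct except with probability at most $T^2/D$. In that case, the responses are determined by $\sigma$, the $\xi$'s, and the image under $h$ of the set of cells. The $\xi$'s are independent of the cells, $\sigma$ and $Y$. Conditionally on all of these, the image is within $\eta$ of a fixed law.

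Under both hypotheses, the full data are therefore within total variation $n^2/P+n(T^2/D+\eta)$ of the same Markov kernel applied to $n$ copies of $(\sigma,Y)$. The likelihood ratio of one copy is $1+(2Y-1)\mathbb E[f_D(U)\mid J]$, so its $\chi^2$-divergence is $I_M(f_D)$.

For large $P$ and $D$ and small $\eta$, the two laws of the data are thus within total variation $\frac12\sqrt{e-1}+o(1)<0.7$. Le Cam's two-point bound gives risk at least $c|v_N(f)|$.

For known $\pi_b$, use a single prompt, uniform responses on $[0,1]$, and $m_1=(1+f)/2$. The $\chi^2$-divergence per observation is then $I_\infty(f)$, and the same argument applies. ∎

### A.2 Proof of Proposition 4.2

The variance bound follows from $|Y|\le1$. For the bias, substitute $u=e^{-t}$ to obtain
$$V_N-\mathbb E\hat V=\int_0^\infty d(t)\,m(e^{-t})\,dt,\qquad d(t)=Ne^{-Nt}-\sum_k a_ke^{-kt}.$$
It suffices to bound $\|d\|_1$. By (2) and $B(-z)=1/B(z)$, the Laplace transform of $d$ is
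$$\frac N{z+N}+Q(-z)=\frac{N B(N)B(z)}{z+N}.$$
On the imaginary axis, $|B(\mathrm i\omega)|=1$ and $\frac{d}{d\omega}\log B(\mathrm i\omega)=-\mathrm i\sum_k2k/(k^2+\omega^2)$. Put $t_0=\sum_k2/k$ and
$$\Psi(\omega)=t_0-\sum_k\frac{2k}{k^2+\omega^2}=\sum_k\frac{2\omega^2}{k(k^2+\omega^2)},\qquad \Lambda=\int_{\mathbb R}\frac{N\,(1+N\Psi(\omega))^2}{\pi(N^2+\omega^2)}\,d\omega .$$
Apply Plancherel's theorem to the transform, and to the derivative of the transform multiplied by $e^{\mathrm i\omega t_0}$. This gives
$$\|d\|_2^2=\frac{NB(N)^2}{2},\qquad \|(t-t_0)d\|_2^2\le\frac{B(N)^2\Lambda}{2N}.$$
Cauchy–Schwarz with weight $a^2+(t-t_0)^2$, optimized over $a$, yields $\|d\|_1^2\le2\pi\|d\|_2\|(t-t_0)d\|_2$. Hence $\|d\|_1\le\sqrt\pi\,|B(N)|\Lambda^{1/4}$. The two claimed bounds follow from $\Psi\le2|\mathcal K|/K$ and
$$\Psi(\omega)\le2\sum_{k\ge1}\min\{1/k,\ \omega^2/k^3\}\le C\log(2+|\omega|).\qquad∎$$

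### A.3 Proof of Theorem 4.3 and Corollary 4.4

Constants in this subsection depend only on $K$, and $\|f\|^2=\mathbb Ef(U)^2$.

Let $f_i(u)={}_2F_1(-i,i+K;K;u)$. These are the Jacobi polynomials orthogonal under $\mathrm{Beta}(K,1)$, normalized by $f_i(0)=1$. They satisfy $|f_i|\le1$ on $[0,1]$ (Szegő, 1975, Theorem 7.32.1). The standard norm formula and the Pfaff–Saalschütz sum give, for $i\ge1$,
$$\|f_i\|^2=\frac{K}{2i+K}\binom{i+K-1}{i}^{-2}\asymp i^{1-2K},\qquad v_N(f_i)=\frac{i!\,(K-N)^{\overline i}}{K^{\overline i}\,(N+1)^{\overline i}}\asymp i^{-2N}.\tag{4}$$

The next lemma uses the classical beta-binomial diagonalization (Diaconis et al., 2008).

**Lemma A.2.** *Let $\nu_i=M^{\underline i}/(T+1)^{\overline i}$, which is nonincreasing in $i$ and vanishes for $i>M$.*

*(i) If $f$ is a linear combination of the $f_i$ with $i\ge j$, then $I_M(f)\le\nu_j\|f\|^2$.*

*(ii) If $\mathbb E[W(J)\mid U]=\bar w(U)$ has degree at most $j\le M$, then $\mathbb EW(J)^2\le\|\bar w\|^2/\nu_j$.*

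*(iii) For $0\le j\le M$, we have $e^{-(K+2)j^2/M}\le\nu_j\le e^{-j(j-1)/(2M)}$.*

*Proof.* Let $\mathcal Tf=\mathbb E[f(U)\mid J]$. Its adjoint is conditional expectation given $U$. We have
$$\mathbb E[U^i\mid J]=\frac{(T-J)^{\overline i}}{(T+1)^{\overline i}},\qquad \mathbb E[(M-J)^{\underline i}\mid U]=M^{\underline i}U^i .$$
Thus the self-adjoint operator $\mathcal T^*\mathcal T$ maps $u^i$ to $\nu_iu^i$ plus lower-order terms, and so $\mathcal T^*\mathcal Tf_i=\nu_if_i$. This proves (i).

If $\bar w=\sum_i\theta_if_i$, completeness of the binomial family forces $W=\sum_i\theta_i\mathcal Tf_i/\nu_i$. Its second moment is $\sum_i\theta_i^2\|f_i\|^2/\nu_i$, which proves (ii).

For (iii), use $1\le(T+1)^{\overline j}/M^j\le e^{j(K+j)/M}$ and
$$\frac{j(j-1)}{2M}\le-\sum_{i<j}\log(1-i/M)\le-M\int_0^{j/M}\log(1-y)\,dy\le\frac{j^2}M.\qquad∎$$

Write $L=\log(e+n/M^K)$ and $H=M\min\{M,L\}$.

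**Lower bound.** The term $\varepsilon_n$ comes from Theorem 5.1(a), which is proved independently below. For the other term, take
$$j=\min\{M+1,\lceil\sqrt{2ML}\rceil+1\},\qquad f=\frac1j\sum_{i=j}^{2j-1}f_i .$$
Then $M\le j^2\le CH$ and $\nu_j\le e^{-L}\le M^K/n$. By (4) and orthogonality,
$$\|f\|_\infty\le1,\qquad v_N(f)\ge cj^{-2N},\qquad I_M(f)\le C\nu_jj^{-2K}\le C/n .$$
Proposition 4.1 gives $\mathcal R_{n,M}\ge cH^{-N}$.

Similarly, $I_M(f_{M+1})=0$, and (4) gives $v_N(f_{M+1})\ge\binom T{M+1}^{-1}\binom{N+M+1}{N}^{-1}\ge4^{-T}$. This proves the bound stated after Theorem 4.5, with a universal constant.

**Norms of the mean weights.** For $0\le j\le M+1$, let $B_j,Q_j,W_j$ correspond to the nodes $K,\dots,K+j-1$. Put $\bar w_j(U)=\mathbb E[W_j(J)\mid U]=K^{-1}\sum_ka_kU^{k-K}$, so that $\bar w_0=0$. Substituting $u=e^{-t}$ and using Plancherel's theorem gives, for $l\le j$,
$$\|\bar w_j-\bar w_l\|^2=\frac1{2\pi K}\int_{\mathbb R}\big|(Q_j-Q_l)(K/2+\mathrm i\omega)\big|^2d\omega .$$

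For fixed $y\in(0,K)$, we have $|B_j(y)|\asymp(1+j)^{-2y}$. On the line $z=K/2+\mathrm i\omega$, each $|b_k(z)|$ is smallest at $\omega=0$. Hence $|B_j(N)/B_j(z)|\le C(1+j)^{K-2N}$ on this line. For $N\ne K/2$, we insert this bound into (2).

For $N=K/2$, each factor $b_k(N)/b_k(z)$ has modulus at most one and, by (3), is within $4|\omega|/k$ of one. Therefore
$$|Q_j(z)-Q_l(z)|\le N\min\Big\{\frac2{|\omega|},\ \sum_{k=K+l}^{K+j-1}\frac4k\Big\}.$$
Integrating in both cases, we obtain
$$\|\bar w_j-\bar w_l\|^2\le C\begin{cases}(1+j)^{2K-4N}+(1+l)^{2K-4N},&N\ne K/2,\\[2pt] 1+\log\dfrac{1+j}{1+l},&N=K/2.\end{cases}\tag{5}$$

**Upper bound.** Let $l=\lceil\min\{M,n^{1/K}\}^{1/2}\rceil$. Since $(l-1)^2\le M$, Lemma A.2 and (5) give
$$\mathbb EW_l(J)^2\le C\|\bar w_l\|^2\le Cn\varepsilon_n^2 .$$
If $M^K\ge n$, use $W_l$. By Proposition 4.2, its bias is at most $Cl^{-2N}\le Cn^{-N/K}\le C\varepsilon_n$.

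If $M^K<n$, use $W_j$ with $j=\max\{l,\lceil\sqrt{H/(2K+4)}\rceil\}$. Then $j\le M+1$ and $j^2\asymp H$, so the bias is at most $CH^{-N}$. We also have $\nu_{j-1}^{-1}\le Ce^{L/2}$ and $M^K/n\le Ce^{-L}$. Since $l^2\asymp M$ and $j^2\le CML$, each case of (5) is at most $CM^{K-2N}L^K$. Lemma A.2(ii) now yields
$$\frac{\mathbb E(W_j(J)-W_l(J))^2}{n}\le CM^{-2N}L^Ke^{-L/2}\le C(ML)^{-2N}\le CH^{-2N}.$$
The variance is therefore at most $C(\varepsilon_n^2+H^{-2N})$, which proves the theorem.

**The corollary.** We need $H\gtrsim\varepsilon_n^{-1/N}$. Put $y=Mn^{-1/K}$ and $y_0=\varepsilon_n^{-1/N}n^{-1/K}\le1$. The condition $ML\gtrsim\varepsilon_n^{-1/N}$ reads $y\log(e+y^{-K})\gtrsim y_0$, which is equivalent to $y\gtrsim y_0/\log(e+1/y_0)$. Substituting the three orders of $\varepsilon_n$ gives the stated thresholds. Each of them also implies $M^2\gtrsim\varepsilon_n^{-1/N}$. ∎

### A.4 Proof of Theorem 4.5

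Constants now depend only on $(\rho,\lambda)$. We write $a\preceq b$ for $a\le\Xi^Cb$.

**Geometry.** Let $S=\sqrt{MT}$, let $\Gamma$ be the circle $|z-T|=S$, and let $\|\cdot\|_\Gamma$ be the root mean square on $\Gamma$. Since $T^2-S^2=G^2$, the circle lies in the right half-plane and has equation $|z|^2+G^2=2T\operatorname{Re}z$. For $b(z)=(z-G)/(z+G)$, it follows that
$$|b(z)|^2=\frac{T-G}{T+G}=\frac{G-K}{G+K}=:q^2\quad(z\in\Gamma),\qquad p:=|b(N)|=q^{2\gamma}.$$
Thus $\gamma>1/2$ exactly when $N$ lies inside $\Gamma$, that is, when $N^2+G^2<2TN$. This rearranges to $M(2N-K)>(K-N)^2$.

Set
$$j=\Big\lceil\frac{\log(n\log n)}{\log q^{-2}}\Big\rceil,\qquad r_0=\lceil C_1\log n\rceil,$$
where $C_1$ is a sufficiently large constant. Then $j\asymp\log n$, $q^{j}\asymp(n\log n)^{-1/2}$ and $p^j\asymp(n\log n)^{-\gamma}$. After fixing $C_1$, we choose $c$ so small that $j/K$ and $r_0/K$ are as small as needed below.

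Let $h_s$ be the complete homogeneous symmetric polynomial of degree $s$, and put $\eta_s=S^{-s}h_s(1,\dots,r_0)$. Then
$$\sum_{s\ge0}\eta_s=\prod_{i=1}^{r_0}(1-i/S)^{-1}\preceq1.\tag{6}$$

**Upper bound: bias.** Use $j$ consecutive nodes starting at $\lceil G\rceil$. They lie in $[K,T]$ and inside $\Gamma$. For $z\in\Gamma\cup\{N\}$, we have $b_k(z)/b(z)=1+O(j/K)$. A product of any $i$ of the factors $|b_k(z)|$ is therefore within a factor $\Xi^C$ of $|b(z)|^i$. By Proposition 4.2, the bias is $\preceq\sqrt j\,p^j$.

If $\gamma\ne1/2$, then $|z-N|\asymp K$ on $\Gamma$, and we bound $Q$ directly from (2). If $\gamma=1/2$, then $N\in\Gamma$, and telescoping with (3) gives $|Q(z)|\preceq\min\{K/|z-N|,\,j\}$. Hence
$$\|Q\|_\Gamma^2\preceq\begin{cases}1+(p/q)^{2j},&\gamma\ne1/2,\\ j,&\gamma=1/2.\end{cases}\tag{7}$$

**Upper bound: large counts.** We have $W(r)=0$ for $r>T-G$. For $r\le T-G$, the residue theorem gives
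$$W(r)=\frac1{2\pi\mathrm iK}\oint_{|z-G|=G-K}Q(z)\frac{(T-z)^{\underline r}}{M^{\underline r}}\,dz .$$
On this circle, $|T-z-i|\le(T-G-i)+(G-K)=M-i$ for $0\le i<r$, so the fraction has modulus at most one. The nodes and $N$ are at distance of order $K$ from the circle, so $|Q|\le C^j$ there. Thus $|W(r)|\le C^j$ for all $r$. By (1), taking $C_1$ large gives $\mathbb E[W(J)^2;J>r_0]\le1$.

**Upper bound: small counts.** Put $\alpha_i=S^{-i}\sum_ka_k(T-k)^i$. On $\Gamma$,
$$Q(z)=\sum_{i\ge0}\frac{(-S)^i\alpha_i}{(z-T)^{i+1}},\qquad\text{so}\qquad\sum_i\alpha_i^2=S^2\|Q\|_\Gamma^2 .$$
For $r\le r_0$, the coefficient of $y^{r-s}$ in $y^{\underline r}$ has modulus at most $S^s\eta_s$. Also $S^{2r}\preceq M^{\underline r}(T-1)^{\underline r}$. By (1),
$$\mathbb P(J=r)W(r)^2=\frac{\big(\sum_ka_k(T-k)^{\underline r}\big)^2}{KT\,M^{\underline r}(T-1)^{\underline r}}\preceq\frac1{KT}\Big(\sum_{s\le r}\eta_s|\alpha_{r-s}|\Big)^2 .$$
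Young's convolution inequality and (6) now give $\mathbb EW(J)^2\preceq1+\|Q\|_\Gamma^2$. Consequently,
$$\mathcal R_{n,M}\preceq\sqrt j\,p^j+n^{-1/2}(1+\|Q\|_\Gamma).$$
By (7) and the choice of $j$, this is $\preceq\psi_n$ in all three cases.

**Lower bound: information.** For bounded $f$, let $\Phi(z)=\int_0^1u^{z-1}f(u)\,du$. It is analytic for $\operatorname{Re}z>0$. Expand it as $\Phi(T-y)=\sum_i\phi_i(y/S)^i$, so that $\sum_i\phi_i^2=\|\Phi\|_\Gamma^2$. For $r\le r_0$, (1) gives
$$\mathbb E[f(U)\mid J=r]=\frac{T^{\underline{r+1}}}{r!}\sum_{i=0}^r(-1)^{r-i}\binom ri\Phi(T-i)=T^{\underline{r+1}}\sum_{s\ge0}\frac{\phi_{r+s}\,h_s(0,\dots,r)}{S^{r+s}} .$$
The second equality uses the fact that the divided difference of $y^{r+s}$ at $0,\dots,r$ is $h_s(0,\dots,r)$. Since $M^{\underline r}T^{\underline{r+1}}\le TS^{2r}$,
$$\mathbb P(J=r)\,\mathbb E[f(U)\mid J=r]^2\le KT\Big(\sum_{s\ge0}\eta_s|\phi_{r+s}|\Big)^2 .$$
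By Young's inequality and (6), the sum over $r\le r_0$ is $\preceq K^2\|\Phi\|_\Gamma^2$. For large $C_1$, the counts above $r_0$ contribute at most $\|f\|_\infty^2/n$ to $I_M(f)$. Proposition 4.1 therefore yields
$$\frac{N|\Phi(N)|}{\|f\|_\infty+\sqrt n\,K\|\Phi\|_\Gamma}\preceq\mathcal R_{n,M}.\tag{8}$$

**Lower bound: test functions.** For $i\ge1$, let $g_i$ be the real function with transform
$$\Phi_i(z)=\frac{zG}{(z+G)^3}\,b(z)^i .$$
In the variable $t=-\log u$, it is a polynomial times $e^{-Gt}$. We have $N|\Phi_i(N)|\asymp p^i$ and $K|\Phi_i|\le Cq^i$ on $\Gamma$. We claim that
$$\|g_i\|_\infty\le Ci^{-1/2}.\tag{9}$$

By Fourier inversion,
$$g_i(e^{-t})=\frac{(-1)^i}{2\pi}\int_{\mathbb R}\chi(\omega)e^{\mathrm i\varphi(\omega)}d\omega,\qquad \chi(\omega)=\frac{\mathrm i\omega}{(1+\mathrm i\omega)^3},\quad\varphi(\omega)=Gt\omega-2i\arctan\omega .$$
Van der Corput's lemma states that, on an interval where $|\varphi''|\ge a$, such an integral is at most $Ca^{-1/2}(\sup|\chi|+\int|\chi'|)$ (Stein, 1993, Chapter VIII, §1.2). On each of the two intervals $y\le|\omega|\le2y$, we have
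$$|\varphi''|=\frac{4i|\omega|}{(1+\omega^2)^2}\ge c\,i\min\{y,y^{-3}\},\qquad \sup|\chi|+\int|\chi'|\le C\min\{y,y^{-2}\}.$$
These intervals contribute at most $Ci^{-1/2}\min\{y^{1/2},y^{-1/2}\}$. Summing over $y\in2^{\mathbb Z}$ proves (9).

It remains to choose $f$ in (8).

- If $\gamma>1/2$, take $f=g_1$. The left side of (8) is at least $cn^{-1/2}$.
- If $\gamma<1/2$, take $f=g_j$. The denominator is at most $C(j^{-1/2}+\sqrt n\,q^j)\le C(\log n)^{-1/2}$. The ratio is therefore at least $c\sqrt{\log n}\,(n\log n)^{-\gamma}=c\psi_n$.
- If $\gamma=1/2$, take $f=\sum_{i=1}^jb(N)^{-i}g_i$. The numerator has order $j$, and $\|f\|_\infty\le Cq^{-j}\le C\sqrt{n\log n}$. The map $b/b(N)$ sends $\Gamma$ bijectively onto the unit circle, with derivative of modulus $\asymp1/K$. Parseval's identity thus gives $K\|\Phi\|_\Gamma\le C\sqrt j$. The ratio is at least $c\sqrt{\log n/n}$. ∎

### A.5 Proof of Theorem 5.1

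Let $\zeta=K\log(1/U)$, which is standard exponential. The density ratio is $w=\rho U^{N-K}=\rho e^{(1-\rho)\zeta}$, and
$$\mathbb P(\zeta>\log n)=1/n,\qquad\mathbb E[w;\zeta>\log n]=n^{-\rho},\qquad\mathbb E[w^2;\zeta\le\log n]=\Sigma_n .$$

**Part (a).** Apply Proposition 4.1 with $I_\infty$. The choice $f=\mathbf 1\{\zeta>\log n\}$ gives the bound $cn^{-\rho}$. The choice $f=w\mathbf 1\{\zeta\le\log n\}$ gives $c\Sigma_n/(n^{1-\rho}+\sqrt{n\Sigma_n})$. This is at least $\frac c2\sqrt{\Sigma_n/n}$ whenever $\sqrt{\Sigma_n/n}\ge n^{-\rho}$.

**Clipping.** Both weights are nonnegative and independent of $Y$ given $U$. Suppose that $\mathbb E[\hat w\mid U]=w$ and $\mathbb E[\hat w^2\mid U]\le\kappa w^2$, and let $\tau=\sqrt{n\Sigma_n}$. Split at $\zeta=\log n$ and use $(y-\tau)_+\le y^2/(4\tau)$. This gives
$$\mathbb E(\hat w-\tau)_+\le n^{-\rho}+\frac{\kappa\Sigma_n}{4\tau},\qquad\mathbb E\min\{\hat w,\tau\}^2\le\kappa\Sigma_n+\frac{\tau^2}n .$$
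The error is therefore at most $(\kappa/4+\sqrt{\kappa+1})\,\varepsilon_n$.

**Part (b).** Given $U$, the run length $\ell$ is geometric with mean $1/U$, and $\mathbb E[\ell^{\overline i}\mid U]=i!\,U^{-i}$. With $d=K-N$, the weight $\hat w=\rho\,\ell^{\overline d}/d!$ is thus unbiased. Since $(\ell^{\overline d})^2\le\ell^{\overline{2d}}$, we may take $\kappa=\binom{2d}d$. The expected cost is $\mathbb E[1/U]=K/(K-1)$.

**Part (c).** The negative log-quantiles of fresh draws are i.i.d. standard exponential. By memorylessness, their record values form a unit-rate Poisson process. A run stops at the first record beyond $\zeta/K$, so its record count is $\mathrm{Poisson}(\zeta/K)$ given $U$. Hence $R_1\sim\mathrm{Poisson}(\zeta)$ and, given $R_1$, we have $R_2\sim\mathrm{Poisson}(k\zeta/K)$. The Poisson generating function gives
$$\mathbb E[\hat w\mid U,R_1]=w,\qquad\mathbb E[\hat w^2\mid U,R_1]=w^2\exp\frac{d^2\zeta}{kK}\le w^2\exp\frac{\zeta}{2(1+R_1)} .$$
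Since $(1+R_1)^{\overline i}\le i!\,(1+R_1)^i$,
$$\mathbb E\Big[\exp\frac\zeta{2(1+R_1)}\,\Big|\,U\Big]\le\sum_{i\ge0}2^{-i}\,\mathbb E\Big[\frac{\zeta^i}{(1+R_1)^{\overline i}}\,\Big|\,U\Big]=\sum_{i\ge0}2^{-i}\,\mathbb P(R_1\ge i\mid U)\le2 .$$
Thus $\kappa=2$, and the error is at most $3\varepsilon_n$. The expected cost is
$$\mathbb E\big[(3K+2K\zeta)e^{\zeta/K}\big]=3K\frac K{K-1}+2K\Big(\frac K{K-1}\Big)^2\le14K.\qquad∎$$

### A.6 Proof of Proposition 5.2

Let $u_0=2\Delta/\delta<1/2$. Modify the instance so that every response with quantile at most $u_0$ has reward one. Since $Ku^{K-1}\le1$ on $[0,1/2]$, the gain decreases by
$$\int_0^{u_0}(1-Ku^{K-1})(1-m(u))\,du\ \ge\ \delta(u_0-u_0^K)\ >\ \delta u_0/2=\Delta .$$
The modified instance therefore has $V_K<V_1$, and the procedure certifies on it with probability at most $\alpha$. The data under the two instances can be coupled to agree unless some winner has quantile at most $u_0$. This happens with probability at most $nu_0^K$. ∎
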